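# Diffusion Transformer Captures Dependencies of Any Range: A Theory for Generic Sequential Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Diffusion transformers generate a sequence by denoising all of its frames at once. Existing guarantees for long sequences rest on Gaussian structure, a specific graphical model, or decaying dependence. We give a theory that needs none of these. Suppose that a transformer with $S$ weights, for example an autoregressive one, describes the likelihood of the data. We prove that a diffusion transformer with register tokens, trained by score matching on $n$ sequences of length $N$, has total variation error $\sqrt{S/n}$, up to factors logarithmic in $n$, $N$ and the number of registers. The dependencies enter through the information $b$ that crosses a cut of the sequence: the number of registers is polynomial in $N$ and $e^b$. Assuming exponentially secure pseudorandom generators, computation $e^{\Omega(b)}$ is necessary, even for sequences with negligible correlations. As an application, diffusion transformers attain the minimax rate for nonlinear Markov dynamics, jointly in $n$ and $N$ up to logarithms, without any mixing assumption.

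## 1 Introduction

Diffusion models produce samples by repeatedly applying a learned denoiser to Gaussian noise (Ho et al., 2020). When the denoiser is a transformer, the model is called a diffusion transformer (Peebles and Xie, 2023). This design is now common for video and time series, where a sample consists of many dependent frames.

Fu et al. (2024) began the theory of this setting with Gaussian process data. Their transformer unrolls gradient descent on a quadratic objective. For exponentially decaying covariance, they obtain total variation error $\tilde O(\sqrt{Nd^3/n})$, times factors depending on the conditioning and bandwidth of the covariance, where $d$ is the frame dimension. They leave generic dynamic models as an open direction.

For nonlinear dynamics, the score solves a nonlinear smoothing problem and has no closed form. Dependence need not decay either, since an object seen in the first frame may persist to the last. This leads to two questions.

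> *For which sequential distributions can a diffusion transformer compute the score efficiently?*
>
> *Does it then need more data than a likelihood-based model of the same sequences?*

We answer both in terms of *predictive information*, the log-likelihood that a model loses when its context is reset.

**Contributions.**

- We represent the score of a general sequence model by a particle algorithm with $1+\log_2N$ rounds, whose error is controlled by the predictive information $b$ (Lemma 1). A softmax transformer unrolls this algorithm with nearly the same number of weights as the sequence model (Theorem 1).
- We prove an oracle inequality for score matching that holds for every bounded data distribution (Theorem 2). It matches the usual maximum likelihood bound up to logarithms. It implies the rate $\sqrt N(nN)^{-\beta/(2\beta+2d)}$ for Markov dynamics with $\beta$-smooth transitions, which we show is minimax optimal (Theorem 3).
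- Under a cryptographic assumption, we show that logarithmic predictive information is the threshold for polynomial-size denoisers in the worst case. Above it, there are easy autoregressive models for which score matching over small networks generates the wrong distribution (Theorem 4).

**Related Works.** Minimax rates for diffusion models are known for smooth densities (Oko et al., 2023) and factorizable densities (Kwon et al., 2025; Fan et al., 2025). These works treat the ambient dimension, here $Nd$, as a constant. Mei and Wu (2023) unroll variational inference for graphical models, and Gottwald et al. (2025) prove locality of the score under log-concavity. Cao et al. (2026) treat generic time series by generating one frame at a time, assuming decaying dependence. Wu and Cai (2026) analyze masked diffusion for mixtures of hidden Markov trees, with sample complexity polynomial in $N$.

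The algorithm we unroll is divide-and-conquer sequential Monte Carlo (Lindsten et al., 2017; Corenflos et al., 2022). The closest error bound is that of Golowich et al. (2026) for the left-to-right particle filter under a coverage condition; see also Chatterjee and Diaconis (2018). Lemma 1 proves a tree version and shows that, on average over the diffusion noise, coverage follows from the predictive information of the clean sequence.

Our statistical argument combines the variational reading of the diffusion loss (Ho et al., 2020; Song et al., 2021) with the likelihood argument of Barron and Cover (1991) and Zhang (2006). Foster et al. (2024) use the latter to get horizon-free bounds for autoregressive learning. Chewi et al. (2025) prove asymptotic efficiency of score matching, and Kumar et al. (2025) prove nearly dimension-free score estimation bounds.

Song (2024) and Chewi et al. (2025) show that estimating a score can be cryptographically hard. Montanari and Vu (2025) give, under a conjectured information-computation gap, an easily sampled law with an intractable denoiser. Theorem 4 ties this phenomenon to the quantity in our upper bound.

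**Notation.** We take $N\ge2$ to be a power of two and write $[N]=\{1,\dots,N\}$. The *dyadic blocks* are the $2N-1$ intervals obtained by repeatedly halving $[N]$. The halves of a block $B$ are $B'$ and $B''$. The binary digits of $i$ are $\mathrm{bin}(i)$. For a finite measure $\mu$, we write $\mu(F)=\int F\,d\mu$ and $|\mu|=\mu(1)$. We write $P^\sigma=P*\mathsf N(0,\sigma^2I)$.

## 2 Sequence Models and Diffusion Transformer

**Transformer Architecture.** Each token $p$ carries a vector $v_p$, initially its input padded with zeros. An attention layer adds to $v_p$, for each head, the vector
$$\sum_{p'\in\mathcal A(p)}\mathrm{softmax}_{p'}\big(\langle W_Qv_p,W_Kv_{p'}\rangle\big)\,W_Vv_{p'}.$$
Here $\mathcal A(p)$ is the set of tokens visible to the head, and an empty sum is zero. A feedforward layer adds $W_2\,\mathrm{ReLU}(W_1v_p)$. The output is a linear readout. Inputs contain the constant 1, so offsets count as weights.

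A network has *size* $S$ if all its dimensions, its number of layers, its total number of heads and its total number of nonzero weights are at most $S$. It has *precision* $\tau$ if every weight is a multiple of $2^{-\tau}$ of magnitude at most $2^\tau$.

**Sequence Models.** Fix a vocabulary $\mathcal V=\{0,1\}^k$ of size $V=2^k$. A sequence model consists of two networks.

- A transformer $\phi$ reads any interval $I\subseteq[N]$, with input $(1,\mathrm{bin}(i),z_i)$ at position $i\in I$. Each head sees all $j\in I$, or only $j\le i$, or only $j<i$. Each position outputs a scalar, and $\phi_I(z_I)$ is the sum of these scalars.
- A feedforward decoder $g:\mathcal V\to[-1,1]^d$ turns a token into a frame.

Let $q_I\propto e^{\phi_I}$ be the resulting law on $\mathcal V^I$, and let $q=q_{[N]}$. The model's distribution $Q$ is the law of $(g(Z_1),\dots,g(Z_N))$ for $Z\sim q$.

Autoregressive models are the case where position $i$ outputs the conditional log-probability of $z_i$, but we do not require normalization. The decoder may discard bits, so hidden states are allowed.

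**Assumption 1 (Predictive Information).** We have $b\ge\log V$, and for every partition of $[N]$ into at most four intervals $I_j$,
$$\Pr_{Z\sim q}\Big[q(Z)>e^b\prod_jq_{I_j}(Z_{I_j})\Big]\le\delta .$$

Let $\mathcal M(S,\tau,b,\delta)$ be the set of distributions $Q$ of sequence models with size $S$ and precision $\tau$ that satisfy Assumption 1.

To interpret $b$, suppose that each $q_I$ is the marginal of $q$ on $I$, as for a stationary autoregressive model. The ratio in Assumption 1 is then a product of at most three ratios $q_{I\cup I'}/(q_Iq_{I'})$ for adjacent intervals. The logarithm of each has mean equal to the mutual information of $Z_I$ and $Z_{I'}$. So $b$ is a tail version of the predictive information of Bialek et al. (2001).

The assumption limits how much information crosses a cut, and it puts no limit on how far that information travels. Apart from the requirement $b\ge\log V$, the following values suffice.

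- An order-$w$ Markov chain, restarted uniformly in each interval, has $b=3w\log V$ and $\delta=0$.
- The marginals of a hidden Markov model with $K$ states have $b=3\log(3K/\delta)$. Indeed, the mean of each ratio above is the squared Frobenius norm of a contraction of rank at most $K$.
- If $|\phi_{[N]}-\sum_j\phi_{I_j}|\le E$, then $b=2E$ and $\delta=0$. Pair interactions of strength $|i-j|^{-2}$ thus give $b=O(\log N)$.

**Diffusion Processes.** Let $X\sim P$ take values in $[-1,1]^{Nd}$. We index noise by the signal-to-noise ratio $\lambda$. With $W$ a Brownian motion, set
$$Y_\lambda=\lambda X+W_\lambda,\qquad m_P(y,\lambda)=\mathbb E[X\mid Y_\lambda=y].$$
This reparameterizes the usual Ornstein–Uhlenbeck process. With $\alpha_t=e^{-t/2}$, $\sigma_t^2=1-e^{-t}$ and $\lambda=\alpha_t^2/\sigma_t^2$, the score of that process is
$$\nabla\log p_t(x)=\sigma_t^{-2}\big(\alpha_t\,m_P(\alpha_tx/\sigma_t^2,\lambda)-x\big).$$
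We therefore work with *denoisers* $f(y,\lambda)\in[-1,1]^{Nd}$ that approximate $m_P$.

Fix an early-stopping level $\sigma\le1$ and a number of steps $J$. Put $\bar\lambda=\sigma^{-2}$ and $h=\bar\lambda/J$. The sampler starts at $\hat Y_0=0$ and iterates
$$\hat Y_{j+1}=\hat Y_j+hf(\hat Y_j,jh)+\sqrt h\,\xi_j,\qquad\xi_j\sim\mathsf N(0,I).\tag{1}$$
We denote the law of its output $\hat Y_J/\bar\lambda$ by $P_f$. Its target is $P^\sigma$.

**Diffusion Transformer with Registers.** Our denoiser uses register tokens (Darcet et al., 2024) and attends along one axis at a time (Ho et al., 2019). Its tokens are $(i,a,a')\in[N]\times[M]\times[M]$, with input
$$\big(1,\ \mathrm{bin}(i),\ y_i,\ \lambda,\ \tilde z_{i,a},\ (G_{B,a,a'})_{B\ni i}\big).$$
The $\tilde z_{i,a}$ are uniform on $\mathcal V$, and the $G_{B,a,a'}$, indexed by dyadic blocks, are standard Gumbel variables. All are independent. They form a random positional embedding $\omega$, which is drawn once, independently of the data, and never trained.

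Each head attends along $a$, along $a'$, or along time. A time head sees the dyadic block of a chosen length that contains $i$, optionally restricted to $j\le i$ or $j<i$. The output for frame $i$ is the readout at $(i,1,1)$, clipped to $[-1,1]^d$.

Let $\mathcal T(S',\tau',M)$ be the class of these networks with size $S'$ and precision $\tau'$. Listing the architecture and the nonzero weights gives
$$\log|\mathcal T(S',\tau',M)|\lesssim S'(\tau'+\log S').\tag{2}$$

## 3 Represent Score Function as the Output of a Particle Algorithm

### 3.1 Score Function of a Sequence Model

Fix $(y,\lambda)$ and define
$$\mathcal L_i(z_i)=\exp\Big(\langle y_i,g(z_i)\rangle-\tfrac\lambda2\|g(z_i)\|_2^2\Big),\qquad\psi_B=e^{\phi_B}\prod_{i\in B}\mathcal L_i .$$
The posterior of $Z$ is $\pi\propto\psi_{[N]}$, and frame $i$ of $m_Q(y,\lambda)$ is the mean of $g(Z_i)$ under $\pi$. Define the weights
$$w_{\{i\}}=\psi_{\{i\}},\qquad w_B=\exp(\phi_B-\phi_{B'}-\phi_{B''})\quad\text{for }|B|>1.\tag{3}$$
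By telescoping, $\psi_B=\prod_{C\subseteq B}w_C$, where $C$ ranges over dyadic blocks.

### 3.2 Merging Blocks by Resampling

Process the dyadic blocks from short to long. For each block $B$, perform two steps.

1. Form $M$ *candidates*. For a singleton, they are independent uniform tokens. Otherwise, candidate $a$ concatenates particle $a$ of $B'$ with particle $a$ of $B''$.
2. Draw $M$ *particles* independently from the candidates, with probabilities proportional to $w_B$.

Let $\hat m(y,\lambda)$ be the average of the decoded particles of $[N]$.

**Lemma 1 (Particles Approximate the Score Function).** Under Assumption 1, for every $\lambda\ge0$ and $X\sim Q$,
$$\mathbb E\|\hat m(Y_\lambda,\lambda)-m_Q(Y_\lambda,\lambda)\|_2^2\le8N^2d\Big(\sqrt{e^b/M}+2\delta\Big).$$

Appendix A contains the proof. A level-by-level analysis would multiply the error by up to $e^b$ in each round, for a total of $e^{b\log_2N}$. We instead follow each sampling error directly to the root, so that $e^b$ is paid once.

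## 4 Approximation Theory of Score Function Using Transformers

**Theorem 1 (Score Approximation for General Sequence Models).** Let $Q\in\mathcal M(S,\tau,b,\delta)$ be given by networks with at most $L$ layers. Let $\epsilon\in(0,1)$, $\bar\lambda\ge1$, and
$$M=\big\lceil e^b(16N^2d/\epsilon)^2\big\rceil,\quad S'=O\big(S\log N+d\log(M\bar\lambda)\big),\quad\tau'=\tau+O\big(\log(M\bar\lambda)\big).$$
There is $f\in\mathcal T(S',\tau',M)$, with $O(L\log N+\log(M\bar\lambda))$ layers and weights independent of $\omega$, such that for all $\lambda\in[0,\bar\lambda]$,
$$\mathbb E_\omega\,\mathbb E_{X\sim Q,\,W}\|f(Y_\lambda,\lambda)-m_Q(Y_\lambda,\lambda)\|_2^2\le\epsilon+16N^2d\,\delta .$$

Appendix B contains the proof. The bound involves no condition number, mixing time or decay rate.

**The Role of Attention.** Attention along time runs the sequence model inside windows that double in length. It measures how well two half-trajectories fit together. Attention along a register axis then resamples, because a softmax with Gumbel-perturbed logits selects a candidate with the required probability. All registers share the same weights, so $M$ affects the parameter count only through $\log M$.

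## 5 Sample Complexity of Diffusion Transformer

We train with the denoising loss
$$\ell(f;x)=\frac h2\sum_{j=0}^{J-1}\mathbb E_W\|f(jh\,x+W_{jh},jh)-x\|_2^2 .$$
After the change of variables in Section 2, this is a Riemann sum for half the standard score matching loss. Given independent $X^{(1)},\dots,X^{(n)}\sim P$, let $\hat f$ minimize $\sum_s\ell(f;X^{(s)})$ over $\mathcal T$, and put $\hat P=P_{\hat f}$.

**Theorem 2 (Sample Complexity of Diffusion Transformer).** Fix $S,\tau,b$ and $\sigma\le1$. Set
$$\epsilon=(n^2\bar\lambda^2Nd)^{-1},\qquad\delta=\epsilon/(16N^2d),\qquad J=\lceil n\bar\lambda^2N^2d^2\rceil,$$
and choose $\mathcal T$ as in Theorem 1. For every distribution $P$ on $[-1,1]^{Nd}$,
$$\mathbb E\big[\mathrm{TV}(P^\sigma,\hat P)^2\big]\le\inf_{Q\in\mathcal M(S,\tau,b,\delta)}\chi^2(P^\sigma\|Q^\sigma)+\frac{CS}{n}\Big(\tau+b+\log\frac{nNS}\sigma\Big)^2 .$$
Here $C$ is absolute, and the expectation is over the data and $\omega$.

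Appendix C.1 contains the proof. The sequence model appears only in the analysis, and training never has access to it.

When $P\in\mathcal M$, the usual bound on the squared error of maximum likelihood over $\mathcal M$ is of order $S(\tau+\log S)/n$. So for logarithmic $b$ and $\tau$, score matching matches it up to logarithms, using polynomially many tokens and sampling steps.

**Nonlinear Dynamics.** Theorem 2 reduces learning a trajectory law to approximating its likelihood, which for a Markov chain involves one transition only.

Let $U_1,\dots,U_N$ be a Markov chain on $[0,1]^r$ with $U_1$ uniform and transition density $p(u,u')$. Suppose that $\sqrt p$ lies in the $\beta$-Hölder ball of radius $A>1$ on $[0,1]^{2r}$. Frame $X_i$ consists of the first $d\le r$ coordinates of $U_i$. Let $\mathcal P$ be the set of resulting laws. The density $p$ may vanish, so the chain may be periodic or reducible.

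**Theorem 3 (Minimax Rate without Mixing).** Let
$$\varrho=\min\Big\{1,\ \sqrt N\,(nN)^{-\frac{\beta}{2\beta+2r}}\Big\}.$$
For suitable hyperparameters, with $M$ and $J$ polynomial in $nN$,
$$\sup_{P\in\mathcal P}\mathbb E\,\mathrm{TV}(P,\hat P)\le C\varrho\log^C(2nN).$$
If $r=d$, every estimator $\tilde P$ satisfies $\sup_{P\in\mathcal P}\mathbb E\,\mathrm{TV}(P,\tilde P)\ge c\varrho$. The constants $c,C>0$ depend only on $(r,\beta,A)$.

Appendices C.2–C.4 contain the proof. The error here is measured against the clean law $P$. For fully observed states, a small error $\epsilon$ takes $N^{d/\beta}\epsilon^{-2-2d/\beta}$ trajectories, up to logarithms. By comparison, treating a trajectory as a generic smooth density gives the rate $n^{-\beta/(2\beta+Nd)}$.

## 6 Exponential Dependence on Predictive Information Is Necessary

**Assumption 2 (Exponentially Secure Pseudorandom Generators).** There are $c_0\in(0,1)$ and polynomial-size circuits $\mathsf G:\{0,1\}^\kappa\to\{0,1\}^{2\kappa}$ with the following property. For all large $\kappa$, no circuit of size $2^{c_0\kappa}$ distinguishes the output of $\mathsf G$ on a uniform seed from a uniform string with advantage above $2^{-c_0\kappa}$.

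A denoiser has *circuit size* $s$ if, for each $\lambda$, a Boolean circuit with at most $s$ gates, inputs and outputs computes it in fixed-point format. Each input may be any Boolean function of one coordinate of $y$. This covers every architecture evaluated in finite-precision arithmetic.

**Theorem 4 (Hardness above Logarithmic Information).** Suppose Assumption 2 holds. Let $\gamma=c_0/10$, let $\kappa$ be large, and let $400\kappa\le N\le2^{\gamma\kappa}$. There is an autoregressive $Q\in\mathcal M(\mathrm{poly}(\kappa),O(\kappa),9\kappa,0)$ with $d=1$, $V=4$ and $|\mathrm{Cov}(X_i,X_j)|\le2^{-\gamma\kappa}$ for $i\ne j$, such that every denoiser $f$ of circuit size $2^{\gamma\kappa}$ satisfies the following.

1. For all $\lambda\in[1/2,1]$, we have $\mathbb E\|f(Y_\lambda,\lambda)-m_Q(Y_\lambda,\lambda)\|_2^2\ge N/20$.
2. Let $1\le\bar\lambda\le2^{\gamma\kappa}$ and $8\bar\lambda hN^2\le0.01$. Let $f^\circ$ be the framewise denoiser $f^\circ_i=\frac12\tanh(y_i/2)$. If $\mathbb E_Q\ell(f;X)\le\mathbb E_Q\ell(f^\circ;X)+0.01$, then $\mathrm{TV}(Q^\sigma,P_f)\ge3/4$.

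Appendix D contains the proof. Theorem 1 gives polynomial cost when $b=O(\log N)$, and Theorem 4 excludes such a guarantee whenever $b/\log N\to\infty$. The second part applies to the population minimizer over any class of small networks that can approximate $f^\circ$, so unlimited data does not help.

## 7 Conclusion and Discussion

For a general sequence model, the statistical cost of a diffusion transformer is governed by the size of the model, and the computational cost by its predictive information. Decay of correlation is neither necessary for efficiency (Theorem 3) nor, under Assumption 2, sufficient (Theorem 4).

The results have limits. We analyze an exact empirical risk minimizer, and we do not show that gradient descent finds it. The architecture uses many registers, and we have not optimized the polynomial exponents. Finally, $e^b$ is a worst-case cost. Gaussian processes can have $b$ proportional to $d$ while the construction of Fu et al. (2024) stays polynomial in $d$, so our theorem does not contain theirs. It remains open which nonlinear models with large predictive information have efficient scores.

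## A Omitted Proofs in Section 3

We prove Lemma 1. Fix $(y,\lambda)$ until Step 3. We identify measures on finite sets with their mass functions.

**Step 1: unbiased measures.** Define three measures recursively:

- $\mu_B$ is the counting measure on $\mathcal V$ if $B$ is a singleton, and $\hat\psi_{B'}\otimes\hat\psi_{B''}$ otherwise;
- $\hat\mu_B$ is $|\mu_B|$ times the empirical distribution of the candidates of $B$;
- $\hat\psi_B=w_B\hat\mu_B$.

The particles of $B$ are independent draws from $\hat\psi_B/|\hat\psi_B|$. Hence, given $\mu_B$, the candidates of $B$ are independent draws from $\mu_B/|\mu_B|$. Disjoint blocks use independent randomness. By induction, $\mathbb E\hat\psi_B=\psi_B$ and $\bar\mu_B:=\mathbb E\mu_B=\psi_B/w_B$.

For any deterministic function $t$,
$$\mathbb E|(\hat\mu_B-\mu_B)(t)|\le\min\Big\{2\bar\mu_B(|t|),\ \sqrt{|\bar\mu_B|\,\bar\mu_B(t^2)/M}\Big\}.\tag{4}$$
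The first bound is the triangle inequality. For the second, the conditional variance given $\mu_B$ is at most $|\mu_B|\mu_B(t^2)/M$. Take square roots and apply Cauchy–Schwarz.

**Step 2: telescoping.** List the blocks in order of increasing length, and call the first $j$ *processed*. Define a measure on $\mathcal V^N$ by
$$\Psi_j(z)=\prod_{C\text{ maximal among processed}}\hat\psi_C(z_C)\prod_{C\text{ unprocessed}}w_C(z_C).$$
Then $\Psi_0=\psi:=\psi_{[N]}$ and $\Psi_{2N-1}=\hat\psi:=\hat\psi_{[N]}$. If $B$ is the $j$-th block, then
$$(\Psi_j-\Psi_{j-1})(z)=(\hat\mu_B-\mu_B)(z_B)\ A(z_{B^c})\prod_{C\supseteq B}w_C(z_C),$$
where $A\ge0$ collects the factors of the blocks disjoint from $B$.

The factor $A$ is independent of $(\mu_B,\hat\mu_B)$, and $\mathbb EA=\prod_{C\cap B=\emptyset}w_C$. Thus $\mathbb EA\cdot\prod_{C\supseteq B}w_C=\psi/\bar\mu_B$. For $|F|\le1$, the triangle inequality over the values $v$ of $z_{B^c}$ gives
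$$\frac{\mathbb E|(\Psi_j-\Psi_{j-1})(F)|}{|\psi|}\le\sum_v\mathbb E|(\hat\mu_B-\mu_B)(t_v)|,\qquad t_v=\frac{F(\cdot,v)\,\pi(\cdot,v)}{\bar\mu_B}.$$

Suppose that a set $\mathcal G\subseteq\mathcal V^N$, a number $K$ and a probability vector $\rho$ on $\mathcal V^{B^c}$ satisfy
$$\pi\le K\,\frac{\bar\mu_B}{|\bar\mu_B|}\otimes\rho\quad\text{on }\mathcal G.\tag{5}$$
Then $|\bar\mu_B|\,\bar\mu_B(t_v^21_{\mathcal G})\le K\rho(v)\pi_{B^c}(v)$, where $\pi_{B^c}$ is the marginal of $\pi$. Apply the second bound of (4) to $t_v1_{\mathcal G}$ and the first to $t_v1_{\mathcal G^c}$. Since $\sum_v\sqrt{\rho(v)\pi_{B^c}(v)}\le1$,
$$\frac{\mathbb E|(\Psi_j-\Psi_{j-1})(F)|}{|\psi|}\le\sqrt{K/M}+2\pi(\mathcal G^c).\tag{6}$$

**Step 3: averaging over the observation.** For a singleton, (5) holds everywhere with $K=V\le e^b$ and $\rho=\pi_{B^c}$.

Otherwise, partition $[N]$ into $B'$, $B''$ and the intervals on either side of $B$. Let $\tilde q$ be the product of the corresponding $q_I$. Put $\mathcal G=\{q\le e^b\tilde q\}$ and $\mathcal L=\prod_i\mathcal L_i$. We have $\pi=q\mathcal L/q(\mathcal L)$, while $\tilde q\mathcal L/\tilde q(\mathcal L)$ has the product form in (5). So (5) holds with
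$$K=e^b\,\tilde q(\mathcal L)/q(\mathcal L).$$

As functions of $y$, both $q(\mathcal L)$ and $\tilde q(\mathcal L)$ are probability densities relative to $\mathsf N(0,\lambda I)$. The first is the density of $Y_\lambda$. Therefore $\mathbb EK=e^b$. Also $\mathbb E\,\pi(\mathcal G^c)=q(\mathcal G^c)\le\delta$.

Put $\eta=\sqrt{e^b/M}+2\delta$. Averaging (6) over $Y_\lambda$ and summing over $j$ gives
$$\mathbb E\Big|\frac{\hat\psi(F)}{|\psi|}-\pi(F)\Big|\le(2N-1)\eta .$$

**Step 4: normalization.** We have
$$\Big|\frac{\hat\psi(F)}{|\hat\psi|}-\pi(F)\Big|\le\Big|\frac{\hat\psi(F)}{|\psi|}-\pi(F)\Big|+\Big|\frac{|\hat\psi|}{|\psi|}-1\Big| .$$
The last term is the case $F=1$ of Step 3. The final resampling adds an expected error of at most $M^{-1/2}$. So each of the $Nd$ coordinates of $\hat m-m_Q$ has expected absolute value at most $4N\eta$. Each coordinate is bounded by 2, which proves the lemma. ∎

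## B Omitted Proofs in Section 4

We prove Theorem 1.

**Resampling by maximization.** For real scores $s_a$ and independent standard Gumbel variables $G_a$, the maximizer of $s_a+G_a$ equals $a$ with probability $p_a\propto e^{s_a}$. Applying this with $s_a$ lowered by $\Delta$ shows that $a$ wins by more than $\Delta$ with probability at least $e^{-\Delta}p_a$. So the winning margin is at most $\Delta$ with probability at most $\Delta$.

Run the algorithm of Section 3.2 using $\omega$, with $\tilde z_{i,a}$ as the singleton candidates. For a block of length $2^j$ with $j$ even, index the candidates by $a$. Particle $a'$ is the candidate that maximizes $\log w_B+G_{B,a,a'}$. For odd $j$, exchange the roles of $a$ and $a'$. This realizes the algorithm exactly.

Take $\Delta=M^{-2}$. There are fewer than $2NM$ selections. So the event $\mathcal E$ that all margins exceed $\Delta$ has probability at least $1-2N/M$, for each $(y,\lambda)$.

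We build a network that reproduces the algorithm on $\mathcal E$. Every step writes into unused coordinates. The invariant is that, before round $j$, token $(i,a,a')$ holds position $i$ of candidate $a$ if $j$ is even, and of candidate $a'$ if $j$ is odd.

**Weights in round $j\ge1$.** Copy $(1,\mathrm{bin}(i),z_i)$ into two new groups of coordinates. Run $\phi$ on the first group with time windows of length $2^j$, and on the second with windows of length $2^{j-1}$. A head with zero logits and window $2^j$ averages the difference of the two outputs. Scaling by $2^j$ gives exactly $\log w_B$ from (3), at every position of $B$. This takes size $O(S)$ and $O(L)$ layers.

**Weights in round 0.** Compute $\phi_{\{i\}}(z_i)$ and $g(z_i)$. Let $T(t)=2\,\mathrm{ReLU}(t)-4\,\mathrm{ReLU}(t-\frac12)$. Yarotsky (2017) shows that
$$\Big|t^2-t+\sum_{l=1}^R4^{-l}T^{\circ l}(t)\Big|\le4^{-R-1}\qquad\text{for }t\in[0,1].$$
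Apply this to the absolute value of each coordinate of $g(z_i)$, with $R=O(\log(M\bar\lambda))$. With size $O(dR)$, we obtain a number $\upsilon$ satisfying $\frac{\bar\lambda}2\big|\upsilon-\|g(z_i)\|_2^2\big|\le\Delta/4$. The query $(y_i,\lambda,1)$ and the key $\big(g(z_i),-\upsilon/2,\phi_{\{i\}}(z_i)+G_{\{i\},a,a'}\big)$ then have inner product within $\Delta/4$ of $\log w_{\{i\}}+G_{\{i\},a,a'}$.

**Selection.** Let $\zeta$ be the least power of two above $2M^2\log(4M)$. Attend along the candidate axis with logits $\zeta(\log w_B+G_{B,a,a'})$, using the approximation above in round 0. The values are the bits $z_i$.

On $\mathcal E$, the winner receives weight at least $1-Me^{-\zeta\Delta/2}\ge3/4$. The map
$$t\mapsto\mathrm{ReLU}(2t-\tfrac12)-\mathrm{ReLU}(2t-\tfrac32)\tag{7}$$
therefore recovers its bits exactly. The logits are the same for all $i\in B$, so the whole block copies one candidate. The result is indexed by the other register axis, which restores the invariant.

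**Output and error.** After the last round, apply $g$ and average along the particle axis. On $\mathcal E$, the output equals $\hat m$. Adding up the $1+\log_2N$ rounds gives the stated size, depth and precision. Outside $\mathcal E$, the squared error is at most $4Nd$. By Lemma 1, the expected squared error is at most
$$8N^2d\Big(\sqrt{e^b/M}+2\delta\Big)+8N^2d/M\le\epsilon+16N^2d\,\delta.\qquad∎$$

## C Omitted Proofs in Section 5

### C.1 Proof of Theorem 2

Let $\mathbb P^x$, $\mathbb P$ and $\mathbb Q$ be the laws of the path $(Y_{jh})_{j=1}^J$ when $X=x$, $X\sim P$ and $X\sim Q$, respectively. Let $\mathbb S^f$ be the law of the sampler's path (1). The chain rule for relative entropy gives $\ell(f;x)=\mathrm{KL}(\mathbb P^x\|\mathbb S^f)$. Define
$$D_f(x):=\mathbb E_{\mathbb P^x}\log\frac{d\mathbb P}{d\mathbb S^f}=\ell(f;x)-\mathrm{KL}(\mathbb P^x\|\mathbb P).\tag{8}$$
The last term does not depend on $f$, and it is at most $2\bar\lambda Nd$ by convexity. Moreover, $\mathbb E_PD_f(X)=\mathrm{KL}(\mathbb P\|\mathbb S^f)$.

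**Lemma 2.** The empirical risk minimizer over a finite class $\mathcal F$ satisfies
$$\mathbb E\,\mathrm{TV}(P^\sigma,P_{\hat f})^2\le\min_{f\in\mathcal F}\mathrm{KL}(\mathbb P\|\mathbb S^f)+\frac{2\log|\mathcal F|}n .$$

*Proof.* Let $A_f=\int\sqrt{d\mathbb P\,d\mathbb S^f}$. Jensen's inequality under $\mathbb P^x$ gives $\mathbb E_Pe^{-D_f(X)/2}\le A_f$. By independence,
$$\mathbb E\sum_{f\in\mathcal F}\exp\Big(-\frac12\sum_sD_f(X^{(s)})-n\log A_f\Big)\le|\mathcal F| .$$
Keep only the term $\hat f$ and apply Jensen's inequality again:
$$\mathbb E[-2\log A_{\hat f}]\le\frac1n\,\mathbb E\sum_sD_{\hat f}(X^{(s)})+\frac{2\log|\mathcal F|}n .$$
By (8), $\hat f$ minimizes $\sum_sD_f(X^{(s)})$. So the first term on the right is at most $\mathrm{KL}(\mathbb P\|\mathbb S^f)$ for each $f$. Finally, $\mathrm{TV}(\mathbb P,\mathbb S^f)^2\le1-A_f^2\le-2\log A_f$, and passing to the endpoint cannot increase total variation. ∎

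**Lemma 3.** For any $P,Q$ on $[-1,1]^{Nd}$ and any denoiser $f$,
$$\mathrm{KL}(\mathbb P\|\mathbb S^f)\le\mathrm{KL}(P^\sigma\|Q^\sigma)+2h\sum_{j<J}\mathbb E_{\mathbb P}\|(f-m_Q)(Y_{jh},jh)\|_1+8\bar\lambda hN^2d^2 .$$

*Proof.* Given its endpoint, the path is a Brownian bridge whatever $X$ is. So $d\mathbb P/d\mathbb Q$ depends only on the endpoint, and $\mathrm{KL}(\mathbb P\|\mathbb Q)=\mathrm{KL}(P^\sigma\|Q^\sigma)$. It remains to bound $\mathbb E_{\mathbb P}\log(d\mathbb Q/d\mathbb S^f)$.

Consider step $j$. Abbreviate $f=f(Y_{jh},jh)$, and let $X'$ follow the $Q$-posterior given $Y_{jh}$. Under $\mathbb P$ the increment is $hX+\sqrt h\,\xi$, with $\xi$ an independent standard Gaussian. The step contributes
$$\log\mathbb E_{X'}\exp\Big(\langle X'-f,hX+\sqrt h\,\xi\rangle-\tfrac h2\big(\|X'\|_2^2-\|f\|_2^2\big)\Big).$$
By concavity of the logarithm, its mean over $\xi$ is at most $\log\mathbb E_{X'}\exp(h\langle X'-f,X-f\rangle)$. The exponent lies in $[-4hNd,4hNd]$. Hoeffding's lemma bounds this expression by
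$$h\langle m_Q-f,X-f\rangle+8h^2N^2d^2\le2h\|m_Q-f\|_1+8h^2N^2d^2 .$$
Summing over $j$ proves the lemma. ∎

To prove the theorem, fix $Q\in\mathcal M$. We may assume $\chi^2(P^\sigma\|Q^\sigma)\le1$, since otherwise the bound for this $Q$ is trivial. The bridge argument then gives $\mathbb E_{\mathbb Q}(d\mathbb P/d\mathbb Q)^2\le2$. For the network $f$ of Theorem 1, Cauchy–Schwarz gives, at each step,
$$\mathbb E_\omega\mathbb E_{\mathbb P}\|f-m_Q\|_1\le\sqrt{2\cdot Nd\cdot2\epsilon}=\frac2{n\bar\lambda}.$$
Since $\mathrm{KL}\le\chi^2$, Lemma 3 yields $\mathbb E_\omega\mathrm{KL}(\mathbb P\|\mathbb S^f)\le\chi^2(P^\sigma\|Q^\sigma)+12/n$.

Apply Lemma 2 conditionally on $\omega$. By (2) and $d\le S$, we have $\log|\mathcal T|\lesssim S(\tau+b+\log(nNS/\sigma))^2$. This proves Theorem 2. ∎

### C.2 Circuits as Sequence Models

**Lemma 4.** Let a Boolean circuit with $s$ gates output a $\tau$-bit fixed-point number. Suppose its inputs are $\mathrm{bin}(i)$ and the vectors $1\{i-l\in I\}\,(1,z_{i-l})$ for $0\le l\le w$, where $w\ge1$. Then some $\phi$ of size $O(s+wk+\tau+\log N)$ and precision $O(\tau+\log N)$ outputs this number at each position $i$ of each interval $I$.

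*Proof.* Compute the scalar $i$ from its digits. A head that sees $j<i$ with logit $2j$ puts weight at least $1-e^{-2}>3/4$ on position $i-1$. It returns zero at the first position of $I$. Followed by (7), it therefore shifts a bit vector by one position exactly. Do this $w$ times, starting from $(1,z_i)$. Then implement AND by $\mathrm{ReLU}(x+x'-1)$ and NOT by $\mathrm{ReLU}(1-x)$, and read out the result linearly. ∎

### C.3 Upper Bound in Theorem 3

Constants depend on $(r,\beta,A)$. Assume $\varrho<1$. Put $\alpha=\min\{\beta,1\}$ and $\sigma=(nN)^{-1/\alpha}$. Let $\nu\asymp(nN)^{1/(2\beta+2r)}$ be a power of two.

**Approximating one transition.** Divide $[0,1]^{2r}$ into coarse cubes of side $1/\nu$. On each, approximate $\sqrt p$ by a Taylor polynomial with coefficients rounded to $O(\log nN)$ bits. The uniform error is at most some $\eta\asymp\nu^{-\beta}$, which we take to be a power of two. Note that $N\eta^2\asymp\nu^{2r}/n\asymp\varrho^2$.

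The tokens are the fine cubes of side $2^{-\kappa}$ in $[0,1]^r$. Choose $\kappa=O(\log nN)$ large enough for three conditions:

- $2^\kappa\ge\nu$;
- $\sqrt p$ varies by at most $\eta$ on a product of two fine cubes;
- $Nd\,4^{-\kappa}\le\sigma^2/n$.

Let $\vartheta(u,u')$ be $3\eta$ plus the piecewise polynomial evaluated at the lower corners of the fine cubes containing $u$ and $u'$. Then $\sqrt p+\eta\le\vartheta\le\sqrt p+5\eta$. Define
$$Z(u)=\int\vartheta(u,u')^2\,du'\in[1,(1+5\eta)^2],\qquad\tilde p=\vartheta^2/Z .$$
For each $u$, we have $p/\tilde p\le Z$ and $\|\sqrt p-\sqrt{\tilde p}\|_{L^2(du')}\le10\eta$. Hence
$$\chi^2\big(p(u,\cdot)\,\|\,\tilde p(u,\cdot)\big)=\int\big(\sqrt p-\sqrt{\tilde p}\big)^2\big(1+\sqrt{p/\tilde p}\big)^2du'\le C\eta^2 .\tag{9}$$

**The sequence model.** Let $q_I^0$ be the law of the fine cubes visited by the $\tilde p$-chain on $I$, started uniformly. Since $\tilde p$ is constant on products of fine cubes, this is a Markov chain with transition matrix $\tilde p/V$.

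Let $\phi$ output 0 at the first position of $I$. Elsewhere, let it output $\log\tilde p(z_{i-1},z_i)$ to within $\eta^2$. Then $|\log(q_I/q_I^0)|\le2N\eta^2\le C$. Since $\tilde p\le C$, Assumption 1 holds with $\delta=0$ and $b=\max\{C,\log V\}=O(\log nN)$. The decoder returns the first $d$ coordinates of the lower corner, which is linear in the bits.

On each coarse cube, $\vartheta$ and $Z$ are polynomials of bounded degree in the corners, with $O(\log nN)$-bit coefficients. Looking up the coefficients takes $O(\nu^{2r}\log nN)$ gates. Evaluating the polynomials and the logarithm takes $\mathrm{polylog}(nN)$ gates. By Lemma 4, $S\le\nu^{2r}\,\mathrm{polylog}(nN)$ and $\tau=O(\log nN)$.

**Approximation error.** Let $\bar P$ be the law of the fine cubes visited by the true chain. Applying (9) at each step and then data processing gives $1+\chi^2(\bar P\|q^0_{[N]})\le(1+C\eta^2)^N$. Hence $1+\chi^2(\bar P\|q)\le e^{CN\eta^2}$.

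Given its cubes, $X$ is within squared distance $Nd\,4^{-\kappa}$ of their decoding. Also
$$1+\chi^2\big(\mathsf N(x,\sigma^2I)\,\|\,\mathsf N(x',\sigma^2I)\big)=e^{\|x-x'\|_2^2/\sigma^2}.$$
Compare the two joint laws of the cubes and the noisy sequence, using convexity of $\chi^2$, and then marginalize. This gives
$$1+\chi^2(P^\sigma\|Q^\sigma)\le e^{CN\eta^2+1/n}\le1+C\varrho^2 .$$
Theorem 2 now yields $\mathbb E\,\mathrm{TV}(P^\sigma,\hat P)\le C\varrho\log^C(2nN)$.

**Removing the smoothing.** Translate one state $U_i$ by a vector $v$. Only the two factors of the path density that involve $U_i$ change. They are bounded and $\alpha$-Hölder on the cube, and the affected boundary layer has volume at most $C\min\{1,\|v\|_2\}$. Integrating out the other factors shows that the $L^1$ change is at most $C\|v\|_2^\alpha$. Summing over $i$ and averaging over the Gaussian noise gives $\mathrm{TV}(P,P^\sigma)\le CN\sigma^\alpha=C/n\le C\varrho$. ∎

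### C.4 Lower Bound in Theorem 3

Let $r=d$. Set $\nu=\max\{6,\lceil(nN)^{1/(2\beta+2d)}\rceil\}$ and $\eta=c_1\min\{\nu^{-\beta},N^{-1/2}\}$, with $c_1$ small.

Let $\varphi$ be smooth and compactly supported in $(0,1)^d$, with $\|\varphi\|_2=1$. Choose it odd under reflection of the first coordinate about $1/2$. For $\theta\in\{\pm1\}^{\nu^{2d}}$, define
$$t_\theta(u,u')=\sum_{j,j'\in\{0,\dots,\nu-1\}^d}\theta_{jj'}\,\varphi(\nu u-j)\,\varphi(\nu u'-j'),\qquad p_\theta=1+\eta t_\theta .$$
Then $\|t_\theta\|_2=1$ and $\|t_\theta\|_\infty\le C$, and $t_\theta$ integrates to zero in each variable. For small $c_1$, the resulting law $P_\theta$ lies in $\mathcal P$. Each of its states is uniform, so $\mathrm{KL}(P_\theta\|\mathrm{Unif})\le N\eta^2$.

The Varshamov–Gilbert bound gives at least $2^{\nu^{2d}/8}$ sign vectors that pairwise differ in at least one eighth of their coordinates. Any two of them satisfy $\|t_\theta-t_{\theta'}\|_2^2\ge1/2$.

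**Separation.** Work under the uniform law on paths. Write $t_{\theta,i}=t_\theta(u_{i-1},u_i)$ and expand the density of $P_\theta$:
$$\prod_{i=2}^N(1+\eta t_{\theta,i})=1+\eta\sum_it_{\theta,i}+R_\theta .$$

The monomials $\prod_{i\in I}t_{\theta,i}$ are orthogonal for distinct index sets $I,I'$. To see this, let $i$ be the largest index in $I\triangle I'$, and reflect the first coordinate of $u_i$ within its cube. This preserves the uniform law and flips the signs of $t_{\theta,i}$ and $t_{\theta,i+1}$. In the product of the two monomials, the first has exponent one and the second has an even exponent, so the mean is zero. Therefore
$$\|R_\theta\|_2^2\le\sum_{l\ge2}\binom Nl(C\eta^2)^l\le C(N\eta^2)^2 .$$

The sum $T=\sum_i(t_{\theta,i}-t_{\theta',i})$ consists of bounded martingale differences. So $\mathbb ET^2\ge(N-1)/2$, and Azuma's inequality gives $\mathbb ET^4\le CN^2$. By Hölder's inequality,
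$$\mathbb E|T|\ge(\mathbb ET^2)^{3/2}(\mathbb ET^4)^{-1/2}\ge c_2\sqrt N .$$
For small $c_1$, it follows that
$$2\,\mathrm{TV}(P_\theta,P_{\theta'})\ge c_2\sqrt N\eta-CN\eta^2\ge\tfrac12c_2\sqrt N\eta .$$

**Testing.** For $\theta$ uniform on the packing, its mutual information with the data is at most $nN\eta^2\le c_1^2\nu^{2d}$. Since $\nu^{2d}\ge36$, Fano's inequality shows that every test errs with probability at least $1/2$ when $c_1$ is small. The minimax risk is therefore at least a constant times $\sqrt N\eta\asymp\varrho$. ∎

## D Omitted Proofs in Section 6

We prove Theorem 4.

**Construction.** Write $z_i=(s_i,o_i)\in\{0,1\}^2$ and set $g(z_i)=o_i-\frac12+2^{-\kappa}s_i$. This decoder is injective, but the bit $s_i$ has a tiny amplitude.

Divide $[N]$ into segments of length $\kappa$, the last possibly shorter. Applying $\mathsf G$ to the $s$-bits of a segment yields $2\kappa$ bits. We call these the *prescribed* $s$-bits and $o$-bits of the next segment.

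Call $i\in I$ *active* if the whole segment preceding that of $i$ lies in $I$. An active position outputs 0 if $z_i$ has its prescribed value, and $-\kappa$ otherwise. An inactive position outputs 0. Lemma 4 with $w=2\kappa$ gives size $\mathrm{poly}(\kappa)$ and precision $O(\kappa)$.

The normalizer at each position is $1+3e^{-\kappa}$ or 4, whatever the past. So $q_I$ is autoregressive, with uniform conditionals at inactive positions. Each cut deactivates at most $2\kappa$ positions. Thus $q/\prod_jq_{I_j}\le4^{6\kappa}\le e^{9\kappa}$, which verifies Assumption 1.

**Pseudorandomness.** In the *ideal* process, the first segment is uniform and every later token is prescribed. It is within total variation $3Ne^{-\kappa}$ of $q$. Let $P_1$ be the law of $(o_i-\frac12)_i$ under the ideal process. Let $P_0$ be uniform on $\{\pm\frac12\}^N$.

Replace the outputs of $\mathsf G$ by uniform strings, one segment at a time from the left. Simulating the remaining segments costs $N\,\mathrm{poly}(\kappa)$ gates, so Assumption 2 applies to each replacement. Hence circuits of size $O(2^{\gamma\kappa})$ distinguish $P_1$ from $P_0$ with advantage at most $N2^{-c_0\kappa}\le2^{-9\gamma\kappa}$. Applying this to single bits and to parities of two bits, and then passing from $P_1$ to $Q$, gives the covariance bound.

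**Small denoisers cannot see the difference.** Write $R_P(f,\lambda)=\mathbb E\|f(Y_\lambda,\lambda)-X\|_2^2$ for $X\sim P$. We claim that, for $\lambda\le2^{\gamma\kappa}$,
$$|R_Q(f,\lambda)-R_{P_0}(f,\lambda)|\le2^{-7\gamma\kappa},\tag{10}$$
both for $f$ of circuit size $2^{\gamma\kappa}$ and for $f=f^\circ$.

First pass from $Q$ to the ideal process. Then remove the terms $2^{-\kappa}s_i$ from the target and from the input. The loss is at most $4N$, so
$$|R_Q-R_{P_1}|\le4N\big(3Ne^{-\kappa}+2^{-\kappa}+\sqrt{\lambda N}\,2^{-\kappa}\big)=O(2^{-8\gamma\kappa}).$$

Next, $R_P/(4N)$ is the probability that $(f_i-X_i)^2>4u$, where $i\in[N]$ and $u\in[0,1]$ are uniform. Fix $i$, $u$ and the Gaussian noise. Each input of the circuit for $f$ becomes a function of a single bit $o_j$. The event is then decided by a circuit of size $O(2^{\gamma\kappa})$ in the bits $o$. For $f^\circ$, the event depends on $o_i$ alone. Hence $|R_{P_1}-R_{P_0}|\le4N2^{-9\gamma\kappa}$, and (10) follows for large $\kappa$.

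**Part 1.** Under $P_0$ with $\lambda\le1$, every guess of the sign of $X_i$ errs with probability at least $\Phi(-1/2)>0.3$, where $\Phi$ is the standard normal distribution function. A wrong sign costs at least $1/4$. So $R_{P_0}(f,\lambda)\ge0.075N$.

The entropy of $Q$ is $\kappa\log4+O(N\kappa e^{-\kappa})\le2\kappa$. Guo et al. (2005) show that
$$I(X;Y_\lambda)=\frac12\int_0^\lambda R_Q(m_Q,\lambda')\,d\lambda',$$
and the integrand is nonincreasing. Thus $R_Q(m_Q,\lambda)\le8\kappa\le0.02N$ for $\lambda\ge1/2$. By orthogonality and (10),
$$\mathbb E\|f-m_Q\|_2^2=R_Q(f,\lambda)-R_Q(m_Q,\lambda)\ge N/20 .$$

**Part 2.** Let $\mathbb P_0$ be the path law for $X\sim P_0$. We have $f^\circ=m_{P_0}$, so Lemma 3 gives $\mathrm{KL}(\mathbb P_0\|\mathbb S^{f^\circ})\le0.01$. By (8), (10) and the hypothesis on $f$,
$$\mathrm{KL}(\mathbb P_0\|\mathbb S^f)=\mathrm{KL}(\mathbb P_0\|\mathbb S^{f^\circ})+\mathbb E_{P_0}\big[\ell(f;X)-\ell(f^\circ;X)\big]\le0.02+\bar\lambda2^{-7\gamma\kappa}\le0.03 .$$
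Pinsker's inequality gives $\mathrm{TV}(P_0^\sigma,P_f)\le1/8$.

It remains to separate $P_0^\sigma$ from $Q^\sigma$. Consider the set of $x$ such that $\langle x,x'\rangle\ge N/8$ for some $x'$ in the support of $P_1$. That support has at most $4^\kappa$ points.

Under $P_0^\sigma$, each such inner product is centered and sub-Gaussian with variance proxy at most $5N/16$. So the set has probability at most $4^\kappa e^{-N/40}=o(1)$.

Under $Q^\sigma$, the token sequence is ideal with probability $1-o(1)$. Its own point $x'$ then gives $\langle x,x'\rangle=N/4+O(N2^{-\kappa})+\mathsf N(0,\sigma^2N/4)$. So the set has probability $1-o(1)$.

Thus $\mathrm{TV}(Q^\sigma,P_0^\sigma)\ge7/8$ for large $\kappa$, and the triangle inequality gives $\mathrm{TV}(Q^\sigma,P_f)\ge3/4$. ∎
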